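\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\Id{\mathrm{Id}}
\def\Tr{\operatorname{Tr}}
\def\dv{\operatorname{div}}
\def\mmse{\operatorname{mmse}}
\def\bT{\mathbf{T}}
\def\bS{\mathbf{S}}
\def\vt{\vartheta}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title[Non-separable AMP dominates low-degree estimators]{Non-Separable Approximate Message Passing Dominates Every Low-Degree Estimator}
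\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate Message Passing (AMP) with a non-separable denoiser turns a method for removing white Gaussian noise from a signal into a method for recovering that signal from random measurements. State evolution describes what a given denoiser achieves. It does not say whether anything is lost by building the estimator from a denoiser in the first place.

We show that nothing is lost in comparison with polynomial estimators of degree $D\le n^{1/6}$, for Gaussian linear measurements and for the spiked Wigner model. From the coefficients of any such estimator we construct a denoiser, with running time $n^{O(D)}$, for which a bounded number of AMP iterations is as accurate as the estimator at every signal. No prior and no structural assumption is involved. The risk of the polynomial is taken uniformly over a vanishing interval of noise levels, and AMP is given an arbitrarily small margin in the noise level (and, in the spiked model, an arbitrarily weak initialization). It follows that statistical or computational hardness of denoising implies low-degree hardness of recovery, at the threshold predicted by state evolution. For every signal class, the minimax denoising risk gives a sampling ratio above which AMP recovers stably and below which no low-degree estimator does.
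\end{abstract}

\maketitle

\section{Introduction}

Suppose that a signal $\theta\in\RR^n$ with $\|\theta\|^2\approx n$ is observed through
\begin{equation}\label{eq:model}
x=W\theta+e\in\RR^m ,
\end{equation}
where $W$ has i.i.d.\ $\cN(0,1/m)$ entries, $m/n\to\alpha$, and $e\sim\cN(0,\sigma^2\Id)$. Given a denoiser $\eta:\RR^n\to\RR^n$, the AMP algorithm of \cite{DMM} starts from $\theta_0=0$, $r_{-1}=0$ and iterates
\begin{equation}\label{eq:AMP}
r_t=x-W\theta_t+b_tr_{t-1},\qquad \theta_{t+1}=\eta(\theta_t+W^\top r_t),
\end{equation}
with $b_t=m^{-1}\dv\eta(\theta_{t-1}+W^\top r_{t-1})$. The input of $\eta$ behaves like $\theta+\tau_tz$ for a standard Gaussian vector $z$, where
\begin{equation}\label{eq:SE}
\tau_0^2=\sigma^2+\frac1\alpha,\qquad
\tau_{t+1}^2=\sigma^2+\frac1m\,\EE\|\eta(\theta+\tau_tz)-\theta\|^2 .
\end{equation}
This state evolution was proved for separable denoisers in \cite{BM} and for non-separable Lipschitz denoisers in \cite{BMN}. Lovig, Wang and Fan \cite{LWF} extended it to polynomial denoisers whose coefficient tensors obey a bounded composition property, and to denoisers that are stable under small perturbations of their input. They also proved its universality over the law of $W$ for local, anisotropic and spectral denoisers.

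The appeal of \eqref{eq:AMP} is its division of labor. All knowledge of the signal goes into $\eta$, which never sees $W$. It is natural to ask whether an estimator that uses the signal structure and the matrix together can do better than every choice of $\eta$. The optimality of denoising-based AMP for a given signal class was raised in \cite{MMB}, where it is observed that it fails if arbitrary estimators may compete.

\begin{example}[Exhaustive search beats AMP]\label{ex:search}
Let $\theta$ be uniform on $\{\pm1\}^n$, and let $\mmse(s)$ be the Bayes risk per coordinate for estimating $\theta$ from $\sqrt s\,\theta+z$. If $\alpha<\mmse(1)$, then the state evolution of the Bayes denoiser stays above $\tau=1$, however small $\sigma$ is. On the other hand, for any $\alpha>0$, a union bound over the hypercube shows that the normalized error of least squares over $\{\pm1\}^n$ tends to zero with $\sigma$.
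\end{example}

The competitors must therefore be restricted. A standard choice is the class of low-degree polynomials in the data, with degree $D$ serving as a proxy for running time about $n^D$ \cite{SW}. In the spiked Wigner model, Montanari and Wein \cite{MW} proved that polynomials of constant degree cannot beat AMP with Bayes denoisers. This was extended to growing degree by Li \cite{Li}, and to degree $o(n)$, under a stability condition, by Fu, Jones, Sohn and Wein \cite{FJSW}. The analogous statement for first-order methods is due to \cite{CMW}. These results have a common form:
\begin{center}
\emph{For a signal with i.i.d.\ coordinates, AMP with the Bayes denoiser is optimal on average.}
\end{center}
For Gaussian additive models whose priors satisfy a sign condition on their cumulants, low-degree bounds that are sharp up to logarithmic factors are given in \cite{TWZ}.

The applications of non-separable AMP call for a different kind of statement, for two reasons. First, classes of images or matrices do not come with a product prior, and often not with any prior. Second, once the coordinates are dependent, the Bayes denoiser may itself be intractable. A lower bound that matches Bayes AMP is then not attained by any feasible algorithm. The right comparison is between an estimator and the denoisers of \emph{similar complexity}, and it should hold signal by signal.

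\subsection{Main results}

Let $f$ be any polynomial estimator of degree $D\le n^{1/6}$, and let $R_f(\theta)$ be its normalized risk at $\theta$, as in Definition \ref{def:risk} below.
\begin{enumerate}
\item We convert $f$ into a denoiser $\eta_f$ that runs in time $n^{O(D)}$, which is polynomial in the length of the coefficient vector of $f$. At every $\theta$, its error in white noise of variance $\tau^2$ is at most
\[
\max\{R_f(\theta),\ \alpha(\tau^2-\sigma^2)\}+\eps .
\]
Up to $\eps$, this is the condition under which \eqref{eq:SE} meets no barrier before the error falls to $R_f(\theta)$ (Theorem \ref{thm:denoiser}).
\item We deduce that AMP is a complete class relative to low-degree estimators. At any noise level $\sigma_0<\sigma$, a bounded number of iterations attains error $R_f(\theta)+\eps$ at every $\theta$. This holds for \eqref{eq:AMP} with a Lipschitz denoiser. It also holds, in total time $n^{O(D)}$, for a version of AMP with a full-memory Onsager correction (Theorem \ref{thm:complete}).
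\item Hardness of denoising, whether statistical or computational, therefore transfers to low-degree hardness of recovery for an arbitrary prior (Corollary \ref{cor:hard}). For an arbitrary signal class, the formula of Donoho, Johnstone and Montanari \cite{DJM}, which relates phase transitions to minimax denoising, is a lower bound for all low-degree estimators (Corollary \ref{cor:minimax}).
\item The same conversion works in the spiked Wigner model (Theorem \ref{thm:spiked}).
\end{enumerate}

The results have three limitations. The matrices are Gaussian. The range of degrees is smaller than in \cite{FJSW}. Finally, $R_f$ is a supremum over an interval of noise levels of length $O(n^{-1/4})$. This excludes estimators that rely on extremely precise knowledge of the noise level, much as local uniformity excludes superefficiency in classical asymptotic statistics. We do not know whether it can be removed. Thus our results do not contain those of \cite{MW,Li,FJSW}.

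Sections \ref{sec:linear} and \ref{sec:spiked} state the results, and Section \ref{sec:ideas} describes the main steps. Complete proofs are in the appendices.

\subsection{Notation and conventions}

We write $\|\cdot\|$ and $\<\cdot,\cdot\>$ for the Euclidean norm and inner product of vectors, matrices and tensors, and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $z$, with any decoration, is a standard Gaussian vector in $\RR^n$. We set $(N)_j=N(N-1)\cdots(N-j+1)$. Signals belong to
\[
\Theta_n=\{\theta\in\RR^n:\ |\,\|\theta\|^2/n-1|\le n^{-1/3}\},
\]
and $\vt=\theta/\sqrt n$. The \emph{error} of an estimate $\hat\theta$ is $\|\hat\theta-\theta\|^2/n$. Constants and $o(1)$ terms never depend on $\theta$, $f$ or $D$. The \emph{cost} of an algorithm counts real arithmetic operations, square roots, comparisons and Gaussian draws. Algorithms may have stored constants, such as the coefficients of $f$.

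We use two elementary facts. Given shares $p_i\ge0$ with sum one, an observation $\sqrt s\,\theta+z$ can be \emph{split} into independent observations $\sqrt{p_is}\,\theta+z_i$. To do so, append independent standard Gaussian vectors and mix by an orthogonal matrix with first column $(\sqrt{p_i})_i$. This does not require knowledge of $s$. Also, for $0\le\psi\le1$ and $a\in\RR^n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
\EE\psi(z+a)\le e^{\|a\|^2/2}\,(\EE\psi(z))^{1/2}.
\end{equation}

\section{Completeness of asymmetric AMP}\label{sec:linear}

\begin{assumption}\label{as:linear}
In \eqref{eq:model}, the signal $\theta\in\Theta_n$ is deterministic, $W\in\RR^{m\times n}$ has i.i.d.\ $\cN(0,1/m)$ entries with $m/n\to\alpha\in(0,\infty)$, and $e$ is independent white Gaussian noise.
\end{assumption}

\begin{definition}\label{def:risk}
An {\bf estimator of degree $D$} is a map $f(x,W)\in\RR^n$ whose coordinates are polynomials of total degree at most $D$ in the entries of $(x,W)$. Its {\bf local risk} at noise level $\sigma>0$ is
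\[
R_f(\theta)=\sup_{|\sigma'^2-\sigma^2|\le n^{-1/4}}\ \frac1n\,\EE_{\theta,\sigma'}\|f(x,W)-\theta\|^2 .
\]
\end{definition}

The coefficients of $f$ are arbitrary. They need not be bounded or symmetric, and they may encode any knowledge about the signal class.

\subsection{From estimators to denoisers}

It is convenient to parametrize state evolution by the signal-to-noise ratio $s=1/\tau^2$ and the overlap $q$, which is one minus the error. An iterate of overlap $q$ then produces an observation of ratio
\begin{equation}\label{eq:Psi}
\Psi(q)=\frac{1}{\sigma^2+(1-q)/\alpha}.
\end{equation}
Let $\Psi^{-1}(s)=\sup\{q\in[0,1]:\Psi(q)\le s\}$, with $\sup\emptyset=0$, and let $Q_f(\theta)=(1-R_f(\theta))_+$.

\begin{theorem}\label{thm:denoiser}
Fix $\alpha,\sigma,\eps>0$. There are $C,c>0$ such that the following holds for all large $n$. Let $f$ have degree $1\le D\le n^{1/6}$, and let $D\log n\le L\le cn$. There is a randomized denoiser $\eta_f$, computed from the coefficients of $f$ at cost $e^{CL}$, such that for every $\theta\in\Theta_n$ and every $s\in[\eps,1/\eps]$,
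\begin{equation}\label{eq:denoiser}
\PP\Big[\frac1n\|\eta_f(\sqrt s\,\theta+z)-\theta\|^2>1-\min\{Q_f(\theta),\Psi^{-1}(s)\}+\eps\Big]\le e^{-L}.
\end{equation}
\end{theorem}

The threshold in \eqref{eq:denoiser} is at most $\max\{R_f(\theta),\alpha(1/s-\sigma^2)\}+\eps$. The denoiser is told neither $s$ nor $R_f(\theta)$. For $L=O(D\log n)$, its cost is $n^{O(D)}$.

\subsection{From denoisers to AMP}

The denoiser $\eta_f$ is discontinuous, so the usual state evolution theorems do not cover it. We run it in a variant of the Long AMP algorithm of \cite{BMN}, where the Onsager correction is made by orthogonalization.

\begin{definition}[Long AMP]\label{def:long}
Fix $T\ge1$, $\gamma\in(0,1/4]$ and a randomized denoiser $\eta$. Set $v_0=x/\|x\|$, $g_0=\sqrt m\,W^\top v_0$ and $\hat a_0=\sqrt m/\|x\|$. Split $g_0$ into $\tilde g_0$, with share $1-\gamma$, and $g^{(1)},\dots,g^{(T)}$, with shares $\gamma/T$. Set $\beta_0=\sqrt{1-\gamma}\,\hat a_0$. For $t=1,\dots,T$:
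\begin{enumerate}
\item (\emph{Denoise}) With fresh noise $z_t'$, set
\[
y_{t-1}=\frac{\sum_{j<t}\beta_j\tilde g_j}{(\sum_{j<t}\beta_j^2)^{1/2}},\qquad
\theta_t=\eta\big(\sqrt{1-\gamma}\,y_{t-1}+\sqrt\gamma\,z_t'\big).
\]
By Gram--Schmidt, choose a unit vector $u_t\perp u_1,\dots,u_{t-1}$ with $\theta_t\in\operatorname{span}(u_1,\dots,u_t)$. Let $P_t$ be the projection on this span, and set $\xi_t=\<u_t,g^{(t)}\>/(\hat a_0\sqrt{\gamma/T})$.
\item (\emph{Multiply}) Let $h_t$ be the component of $\sqrt m\,Wu_t$ orthogonal to $v_0,\dots,v_{t-1}$, and set
\[
v_t=\frac{h_t}{\|h_t\|},\qquad g_t=\sqrt m\,(\Id-P_t)W^\top v_t,\qquad
\beta_t=-\frac{\|h_t\|\,\xi_t}{\|x\|^2-\sum_{j\le t}\xi_j^2}.
\]
\item (\emph{Correct}) Set $\tilde g_t=g_t+\beta_t\sum_{j\le t}\xi_ju_j$.
\end{enumerate}
\end{definition}

As in \eqref{eq:AMP}, an iteration uses one product with $W$, one with $W^\top$, and one call to $\eta$. The scalar $\xi_t$ estimates $\<u_t,\theta\>$ and takes the place of the divergence. Proposition \ref{prop:SE} shows that this algorithm attains the state evolution \eqref{eq:SE} up to a factor $1+O(\gamma)$ in $\tau_t^2$.

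\begin{theorem}\label{thm:complete}
Fix $\alpha,\eps>0$ and $0<\sigma_0<\sigma$. There are constants $T,\gamma,C$ with the following property. Let $f$ be any sequence of estimators of degree $1\le D\le n^{1/6}$, with local risk $R_f$ at noise level $\sigma$. Let the data satisfy Assumption \ref{as:linear} with noise level $\sigma_0$. Then
\begin{equation}\label{eq:complete}
\lim_{n\to\infty}\ \sup_{\theta\in\Theta_n}\ \PP\Big[\frac1n\|\theta_T-\theta\|^2>R_f(\theta)+\eps\Big]=0
\end{equation}
for each of the following algorithms, whose denoisers depend on $f$ but not on $\theta$:
\begin{enumerate}[(a)]
\item Long AMP, with a denoiser computed from the coefficients of $f$ at cost $n^{CD}$;
\item the AMP algorithm \eqref{eq:AMP}, with a deterministic $C$-Lipschitz denoiser.
\end{enumerate}
\end{theorem}

In particular, if a polynomial has risk at most $R(\theta)$ for all noise levels in a fixed interval $[\sigma_0,\sigma_1]$ with $\sigma_1>\sigma_0$, then AMP has error at most $R(\theta)+\eps$ at noise level $\sigma_0$. We make no claim about the cost of the denoiser in (b).

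\subsection{Consequences and examples}

The first corollary is immediate from Theorem \ref{thm:denoiser} with $L=D\log n$.

\begin{corollary}\label{cor:hard}
Let $\theta$ be drawn from any sequence of priors on $\Theta_n$, and let $1\le D\le n^{1/6}$. Fix $s>0$ and $\rho>\alpha(1/s-\sigma^2)$. Suppose that every sequence of denoisers of cost $n^{O(D)}$ has error at least $\rho-o_\PP(1)$ on the input $\sqrt s\,\theta+z$. Then every sequence of estimators of degree $D$ has $R_f(\theta)\ge\rho-o_\PP(1)$.
\end{corollary}

The hypothesis concerns white noise at a single level. The condition on $\rho$ says that this level is a barrier for \eqref{eq:SE}.

\begin{example}[Independent coordinates]
Let the coordinates of $\theta$ be i.i.d., with second moment one and finite fourth moment. Let $\bar\theta$ be the posterior mean given $y=\sqrt s\,\theta+z$. If $v$ is a unit vector along $\eta(y)-\bar\theta$, then
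\[
\|\eta(y)-\theta\|^2\ge\|\theta-\bar\theta\|^2-\<v,\theta-\bar\theta\>^2 .
\]
The last term has mean at most $\EE\max_i\operatorname{Var}(\theta_i\mid y_i)=o(n)$. So the hypothesis on denoisers in Corollary \ref{cor:hard} holds with $\rho=\mmse(s)$, at any cost. In particular, the gap in Example \ref{ex:search} cannot be closed in degree $n^{1/6}$.
\end{example}

\begin{example}[Matrix sensing]
Let $\theta$ be the normalized vectorization of a Gram matrix $UU^\top$, where $U$ has proportional dimensions and i.i.d.\ non-Gaussian entries. The Bayes denoiser is predicted to beat all spectral denoisers at high signal-to-noise ratio, while there is evidence that efficient denoisers do not \cite{BCKO,Sem}. A lower bound through Bayes AMP would then not be tight. \emph{If} no denoiser of cost $n^{O(D)}$ beats the best spectral one, in the sense of Corollary \ref{cor:hard}, then no estimator of degree $D$ passes a barrier of the state evolution of spectral denoising. This is the type of AMP algorithm studied for matrix sensing in \cite{BMN,LWF}.
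\end{example}

Next let $\mathcal S_n\subseteq\Theta_n$ be any sequence of signal classes, and define
\[
M(\tau)=\limsup_{n\to\infty}\ \inf_\eta\sup_{\theta\in\mathcal S_n}\frac1n\EE\|\eta(\theta+\tau z)-\theta\|^2,
\qquad \alpha_*=\sup_{\tau>0}\frac{M(\tau)}{\tau^2}.
\]
A formula of this type was proposed in \cite{DJM} for the phase transition of AMP. Its analogue for convex programs follows from \cite{ALMT,OH}. The new assertion below is (a).

\begin{corollary}\label{cor:minimax}
\begin{enumerate}[(a)]
\item If $\alpha<\alpha_*$, there is $c>0$ such that, for every $\sigma>0$, every sequence of estimators of degree at most $n^{1/6}$ has $\limsup_n\sup_{\theta\in\mathcal S_n}R_f(\theta)\ge c$.
\item If $\alpha>\alpha_*$, then for all $\sigma,\eps>0$, some Long AMP algorithm has error at most $\sigma^2\alpha\alpha_*/(\alpha-\alpha_*)+\eps$ with probability $1-o(1)$, uniformly on $\mathcal S_n$.
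\end{enumerate}
\end{corollary}

\section{Completeness of symmetric AMP}\label{sec:spiked}

We now observe
\[
Y=\frac\lambda n\,\theta\theta^\top+W,\qquad\theta\in\Theta_n,
\]
where $\lambda>0$ and $W\sim\mathrm{GOE}(n)$ has off-diagonal variance $1/n$ and diagonal variance $2/n$. The target is $\theta^{\otimes r}$ with $r\in\{1,2\}$. The case $r=2$ suits signal classes that are symmetric under a change of sign. For a polynomial $f$ of degree $D$ with values in $\RR^n$ (if $r=1$) or in the symmetric matrices (if $r=2$), set
\[
R_f(\theta)=\sup_{|\lambda'-\lambda|\le n^{-1/4}}\frac1{n^r}\EE_{\theta,\lambda'}\|f(Y)-\theta^{\otimes r}\|^2,\qquad
Q_f(\theta)=(1-R_f(\theta))_+^{1/r},\qquad \Psi(q)=\lambda^2q .
\]
A unit vector $v$ with $\<v,\vt\>^2=q$ gives the estimate $(nq)^{r/2}v^{\otimes r}$, of normalized loss $1-q^r+o(1)$. So $Q_f(\theta)$ is the overlap needed to match $f$.

As usual in this model, AMP needs an informative initialization. We take $g_0=\sqrt{s_0}\,\theta+z$, independent of $W$, for an arbitrarily small fixed $s_0>0$. Long AMP is then given by Definition \ref{def:long} with $\hat a_0=\sqrt{s_0}$. At signal strength $\lambda_0$, its second step is replaced by
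\[
g_t=\sqrt n\,(\Id-P_t)Yu_t,\qquad\beta_t=\lambda_0\xi_t/\sqrt n .
\]

\begin{theorem}\label{thm:spiked}
Fix $\lambda,\eps>0$ and $r\in\{1,2\}$, and let $f$ have degree $1\le D\le n^{1/6}$.
\begin{enumerate}[(a)]
\item Theorem \ref{thm:denoiser} holds with the above definitions of $Q_f$ and $\Psi$.
\item Fix $\lambda_0>\lambda$ and $s_0>0$. There are constants $T,\gamma,C$ such that Long AMP at signal strength $\lambda_0$, with a denoiser computed from $f$ at cost $n^{CD}$, has error at most $1-Q_f(\theta)+\eps$ with probability $1-o(1)$, uniformly over $\theta\in\Theta_n$.
\end{enumerate}
\end{theorem}

\section{Proof ideas}\label{sec:ideas}

We treat the two models together, with $r=1$ for linear measurements. The main task is this. Given $q<Q_f(\theta)$ and $y=\sqrt s\,\theta+z$ with $s$ slightly above $\Psi(q)$, find a unit vector of overlap $q$ with probability $n^{-O(D)}$. Resampling then raises this probability to nearly one.

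\subsection{Simulation with an indefinite covariance}

The mean of $f$ is a polynomial in $\theta$, so it has an unbiased estimator based on $y$. We try to reproduce the second moment of $f$ as well, by adding artificial noise. The covariance $w(\vt)$ that this requires is the covariance of the data minus the covariance inherited from $y$. It is not positive semidefinite, because the data carry more Fisher information than $y$ does.

The key point is that the same formula $w(\mu)$ \emph{is} positive definite when $\|\mu\|^2\le q$. The reason is that $\Psi(\|\mu\|^2)$ is the Fisher information, in directions orthogonal to $\mu$, of the model whose signal is $\sqrt n\,\mu$. (For linear measurements, the variance of $x$ is held fixed when the signal is changed.) The one remaining direction is handled by the uniformity of $R_f$ in the noise level.

Let $\cV$ be the space of symmetric $d\times d$ matrices, where $d\in\{n,n+1\}$, and identify $\RR^n$ with the last $n$ coordinates of $\RR^d$.

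\begin{definition}
For $u\in\RR^n$, define $L_u:\cV\to\cV\oplus\RR^d\oplus\RR$ by $L_uF=(F,Fu,u^\top Fu)$. Let $q\in[0,1]$ and $B\ge1$. A family of operators $w(u)=L_u^*JL_u$ on $\cV$ is {\bf $(q,B)$-admissible} if $J$ is symmetric, $\|J\|_{\rm op}\le B$, and $w(\mu)\succeq B^{-1}\Id$ for all $\mu\in\RR^n$ with $\|\mu\|^2\le q$.
\end{definition}

\begin{lemma}[Simulation]\label{lem:sim}
Fix $q\in[0,1]$, $s>\Psi(q)$ and $\eps>0$. There are constants $B,C$ and, for large $n$, an explicit $(q,B)$-admissible family $w$ with the following property. Let $f$ have degree $1\le D\le n^{1/6}$. From $f$ and $\sqrt s\,\theta+z$ one can compute, at cost $n^{CD}$, an estimate $\hat G$ of $\vt^{\otimes r}$ and at most $n^3$ tensors, each in $\cV^{\otimes k}$ for some $1\le k\le D$. If $\theta\in\Theta_n$ and $R_f(\theta)\le1$, then with probability at least $C^{-D}$,
\[
\|\hat G-\vt^{\otimes r}\|^2\le R_f(\theta)+\eps
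\qquad\text{or}\qquad
\<\bT,w(\vt)^{\otimes k}\bT\><0\ \text{ for one of these tensors }\bT .
\]
\end{lemma}

The proof, in Appendix \ref{app:sim}, combines an information inequality of Bhattacharyya type \cite{Bha} with Hoeffding's decomposition of U-statistics \cite{Hoe}.

\subsection{Rounding a negative tensor form}

In the second case of Lemma \ref{lem:sim}, the denoiser holds a polynomial that is negative at $\vt$ and nonnegative on the ball of radius $\sqrt q$. In general such a polynomial says nothing about the direction of $\vt$, as $q-\|u\|^2$ shows. Here, however, $u$ enters only through contractions with indices of $\bT$. This lets us find a hyperplane that separates $\vt$ from the ball.

\begin{lemma}[Rounding]\label{lem:round}
For each $B\ge1$ there are $C>0$ and a randomized algorithm with the following property. Its input is a $(q,B)$-admissible family $w$, a tensor $\bT\in\cV^{\otimes k}$, and an observation $\vt+\tau z$ with known $\tau^{-2}\ge Ck^5\log n$. Its cost is $n^{Ck}$, and its output is a unit vector $v$. For every $\vt\in\RR^n$ with $\|\vt\|\le2$ and $\<\bT,w(\vt)^{\otimes k}\bT\><0$,
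\[
\PP\big[\<v,\vt\>>\sqrt q\big]\ge\frac1{Ck}.
\]
\end{lemma}

In \cite{LWF}, bounds on tensor contractions are a hypothesis on the algorithm. Here it is the failure of such a bound that produces the denoiser. For each $\mu$ in the ball, negativity forces some tensor derived from $\bT$ to have a large contraction with $\vt-\mu$. Contracting instead with noisy copies of $\vt-\mu$ gives a direction that separates $\vt$ from $\mu$. Online gradient ascent \cite{Zin} then combines these directions. Random contractions are familiar from tensor decomposition \cite{BKS,MSS}, and the last step is a boosting argument in the spirit of \cite{TTV}. The proof is in Appendix \ref{app:round}. Appendix \ref{app:denoise} deduces Theorems \ref{thm:denoiser} and \ref{thm:spiked}(a).

\subsection{State evolution without regularity}

Let $\Psi_0$ be the state evolution map of the model on which AMP is run:
\[
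\Psi_0(q)=\frac1{\sigma_0^2+(1-q)/\alpha}\qquad\text{or}\qquad\Psi_0(q)=s_0+\lambda_0^2q .
\]

\begin{proposition}\label{prop:SE}
Fix $T$ and $\gamma\in(0,1/4]$, and set $A=2T+6+1/\gamma$. Let $\theta\in\Theta_n$, let $\eta$ be any measurable randomized denoiser, and let $\mathsf e:(0,\infty)\to[0,\infty)$ be nonincreasing. Suppose that
\[
\PP\big[\|\eta(\sqrt s\,\theta+z)-\theta\|^2>n\,\mathsf e(s)\big]\le n^{-A}
\qquad\text{for all }s\in[\Psi_0(0)/4,\,2\Psi_0(1)].
\]
Define
\begin{equation}\label{eq:rec}
e_0=1,\qquad e_{t+1}=\mathsf e\big((1-3\gamma)\Psi_0((1-e_t)_+)\big).
\end{equation}
Then with probability $1-o(1)$, uniformly in $\theta,\eta,\mathsf e$, the Long AMP iterate $\theta_t$ has error at most $e_t$ for each $1\le t\le T$.
\end{proposition}

The proof uses Gaussian conditioning \cite{Bol,BM}. As in \cite{LWF}, it writes the input of the denoiser as a Gaussian observation plus an error of logarithmic norm. The injected noise $z_t'$ makes any denoiser stable under such errors. This proposition and the remaining results are proved in Appendix \ref{app:AMP}.

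\appendix

\section{Simulation of polynomial estimators}\label{app:sim}

This appendix proves Lemma \ref{lem:sim}. For a polynomial $H$ from $\cV$ to a Euclidean space, $\nabla^jH$ is its symmetric tensor of $j$th derivatives. Operators on $\cV^{\otimes j}$ act trivially on the output index. For an operator $K$ on $\cV$ we write $K[F]=\<F,KF\>$.

\begin{lemma}\label{lem:wishart}
Let $f$ be a polynomial of degree at most $D$ in $m$ independent $\cN(0,\Sigma)$ vectors, where $\Sigma\succ0$. Let $H(\Sigma)=\EE f$, which by Wick's formula is a polynomial on $\cV$. Then
\[
\EE\|f\|^2\ge\sum_{j\ge0}\frac{\<\nabla^jH(\Sigma),K^{\otimes j}\nabla^jH(\Sigma)\>}{j!},
\qquad KF=\frac{\Sigma F\Sigma}{m/2+D}.
\]
\end{lemma}

\begin{proof}
By a linear change of variables we may take $\Sigma=\Id$, and we may take $f$ to be scalar. For small $F\in\cV$, let $\ell_F$ be the likelihood ratio of $\cN(0,\Id+F)^{\otimes m}$ to $\cN(0,\Id)^{\otimes m}$. It is analytic in $F$ with values in $L^2$. Write $\ell_F=\sum_j\Lambda_j(F^{\otimes j})$, where $\Lambda_j$ is linear on the symmetric tensors in $\cV^{\otimes j}$. A Gaussian integral gives
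\[
\EE[\ell_F\ell_{F'}]=\det(\Id-FF')^{-m/2}
=\sum_{j\ge0}\frac1{j!}\sum_{\pi\in S_j}\ \prod_{\text{cycles }c\text{ of }\pi}\frac m2\Tr\big((FF')^{|c|}\big).
\]
Each term has equal degrees in $F$ and $F'$, so the ranges of the $\Lambda_j$ are orthogonal. Each product of traces equals $\<F^{\otimes j},U_\pi F'^{\otimes j}\>$, where $U_\pi$ permutes the $2j$ indices and hence is an isometry. Therefore
\[
\|\Lambda_j\|_{\rm op}^2\le\frac1{j!}\sum_{\pi\in S_j}(m/2)^{\#\text{cycles}(\pi)}=\frac1{j!}\prod_{i=0}^{j-1}(m/2+i)\le\frac{(m/2+D)^j}{j!}\qquad(j\le D).
\]
Since $H(\Id+F)=\EE[f\ell_F]$, we have $\nabla^jH(\Id)=j!\,\Lambda_j^*f$. Bessel's inequality completes the proof.
\end{proof}

Let $N\ge\deg H$. For any base point $\bar X\in\cV$, set
\begin{equation}\label{eq:U}
\mathsf UH(X_1,\dots,X_N)=\sum_{i\ge0}\frac1{(N)_i}\sum_{a_1<\dots<a_i}\nabla^iH(\bar X)[X_{a_1}-\bar X,\dots,X_{a_i}-\bar X].
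\end{equation}
This function is symmetric, is affine in each argument, and equals $H(X)$ when all its arguments equal $X$. By polarization, these properties determine it. So $\mathsf UH$ does not depend on $\bar X$, and it can be computed with $\bar X=0$.

\begin{lemma}\label{lem:U}
Let $X_1,\dots,X_N\in\cV$ be i.i.d.\ with mean $\bar X$ and covariance operator $\Gamma$. Let $H$ have degree at most $D\le N$, and set $\bT_k=\mathsf U(\nabla^kH)(X_1,\dots,X_{N-k})$. For every symmetric operator $S$ on $\cV$, not necessarily positive,
\[
\sum_{k=0}^D\frac{\EE\<\bT_k,S^{\otimes k}\bT_k\>}{k!\,(N)_k}
=\sum_{j=0}^D\frac{\<\nabla^jH(\bar X),(S+\Gamma)^{\otimes j}\nabla^jH(\bar X)\>}{j!\,(N)_j}.
\]
\end{lemma}

\begin{proof}
With the mean as base point, the terms of \eqref{eq:U} for different index sets are uncorrelated. Hence
\[
\EE\<\bT_k,S^{\otimes k}\bT_k\>=\sum_{i\ge0}\frac{\<\nabla^{k+i}H(\bar X),(S^{\otimes k}\otimes\Gamma^{\otimes i})\nabla^{k+i}H(\bar X)\>}{i!\,(N-k)_i}.
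\]
Now use $(N)_k(N-k)_i=(N)_{k+i}$, the symmetry of $\nabla^jH$, and the binomial theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Divide $f$ by $n^{r/2}$, so that it estimates $\vt^{\otimes r}$. Set $h=n^{-1/4}$ and $N=\lceil\sqrt n\rceil$. Split the observation into $N$ independent copies $\hat\vt_a=\vt+\sqrt{N/(sn)}\,z_a$.

\medskip
{\bf Step 1: The two models.} For each model we define:
\begin{itemize}
\item a polynomial $G$ on $\cV$, which depends on $f$ but not on $\vt$;
\item i.i.d.\ matrices $X_a$, computed from $\hat\vt_a$, with mean $\bar X$ and covariance $\Gamma$;
\item a direction $E\in\cV$, and an operator $K_0\succeq c\,\Id$.
\end{itemize}
With $H=G-\vt^{\otimes r}$, they will satisfy
\begin{equation}\label{eq:info}
\sum_j\frac{\<\nabla^jH(\bar X+tE),K_0^{\otimes j}\nabla^jH(\bar X+tE)\>}{j!\,n^j}\le R_f(\theta)\qquad\text{for }|t|\le h/2 .
\end{equation}
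For a large constant $M$ we then set
\[
K[F]=K_0[F]+M\<E,F\>^2,\qquad w(\vt)=K-\frac nN\Gamma,
\]
and we check that the resulting formula for $w$ is admissible.

\emph{Spiked model.} Take $d=n$ and
\[
G(X)=\EE f(X+W),\qquad X_a=\lambda\Big(\hat\vt_a\hat\vt_a^\top-\frac N{sn}\Id\Big),\qquad E=\vt\vt^\top,\qquad K_0=2\,\Id .
\]
Then $\bar X=\lambda\vt\vt^\top$. The matrix $W$ is isotropic Gaussian on $\cV$ with variance $2/n$. By the Hermite expansion, the left side of \eqref{eq:info} is exactly the risk at signal strength $\lambda+t$. Computing the variance of $\<F,X_a\>$ gives
\[
w(u)[F]=\Big(2-\frac{2\lambda^2N}{s^2n}\Big)\|F\|^2+M(u^\top Fu)^2-\frac{4\lambda^2}s\|Fu\|^2,
\]
which is a bounded quadratic form in $L_uF$. Let $\mu=\sqrt p\,v$ with $p\le q$ and $\|v\|=1$. Since $F$ is symmetric, $2\|Fv\|^2\le\|F\|^2+(v^\top Fv)^2$. Thus
\begin{align*}
w(\mu)[F]&\ge\Big(2-\frac{2\lambda^2p}s-o(1)\Big)\|F\|^2+\Big(Mp^2-\frac{2\lambda^2p}s\Big)(v^\top Fv)^2\\
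&\ge\Big(2-\frac{2\lambda^2q}s-\frac{\lambda^4}{Ms^2}-o(1)\Big)\|F\|^2 .
\end{align*}
As $s>\lambda^2q$, the family is admissible for large $M$.

\emph{Linear model.} Take $d=n+1$, with basis $\mathbf e_0,\dots,\mathbf e_n$, and write $\alpha_n=m/n$. Define
\[
\Sigma(\nu,u)=\begin{pmatrix}\nu&u^\top/\sqrt{\alpha_n}\\ u/\sqrt{\alpha_n}&\Id\end{pmatrix},\qquad\bar\nu=\sigma^2+1/\alpha_n .
\]
At noise level $\sigma'$, the rows of $(x,\sqrt m\,W)$ are i.i.d.\ centered Gaussian vectors with covariance $\Sigma(\sigma'^2+\|\vt\|^2/\alpha_n,\vt)$. Let $G(\Sigma)$ be the mean of $f$ when the rows have covariance $\Sigma$. With $\Sigma_u=\Sigma(\bar\nu-h,u)$, take
\[
X_a=\Sigma(\bar\nu,\hat\vt_a),\qquad E=\mathbf e_0\mathbf e_0^\top,\qquad K_0F=\frac{n}{m/2+D}\,\Sigma_\vt F\Sigma_\vt .
\]
Since $\theta\in\Theta_n$, for $|t|\le h/2$ the matrix $\bar X+tE$ is the row covariance at some noise level with $|\sigma'^2-\sigma^2|\le h$. Also $\bar X+tE\succeq\Sigma_\vt\succeq c\,\Id$. So \eqref{eq:info} follows from Lemma \ref{lem:wishart} applied to $f-\vt$.

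Write $\mathbf b=(F_{0i})_{i=1}^n$. Then
\[
w(u)[F]=\frac n{m/2+D}\Tr(\Sigma_uF\Sigma_uF)+MF_{00}^2-\frac{4\|\mathbf b\|^2}{\alpha_ns}.
\]
This is a bounded quadratic form in $L_uF$, because
\[
\Tr(\Sigma_uF\Sigma_uF)=\Tr(\Sigma_0F\Sigma_0F)+\frac4{\sqrt{\alpha_n}}\<Fu,\Sigma_0F\mathbf e_0\>+\frac2{\alpha_n}\big(\<\mathbf e_0,Fu\>^2+F_{00}\,u^\top Fu\big).
\]
Let $\|\mu\|^2\le q$. The Schur complement $\rho=\bar\nu-h-\|\mu\|^2/\alpha_n$ is at least $1/\Psi(q)-o(1)$. So $\Sigma_\mu\succeq c\,\Id$, and $\rho s\ge1+2\gamma$ for some constant $\gamma>0$. We have
\[
\Sigma_\mu=U\begin{pmatrix}\rho&0\\0&\Id\end{pmatrix}U^\top,\qquad U=\begin{pmatrix}1&\mu^\top/\sqrt{\alpha_n}\\0&\Id\end{pmatrix},
\]
and the off-diagonal block of $U^\top FU$ is $\mathbf b'=\mathbf b+F_{00}\mu/\sqrt{\alpha_n}$. Hence $\Tr(\Sigma_\mu F\Sigma_\mu F)\ge2\rho\|\mathbf b'\|^2$. Since $\|\mathbf b\|^2\le(1+\gamma)\|\mathbf b'\|^2+CF_{00}^2$, we get
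\[
\frac{4\|\mathbf b\|^2}{\alpha_ns}\le\frac{1+\gamma}{1+2\gamma}\cdot\frac2{\alpha_n}\Tr(\Sigma_\mu F\Sigma_\mu F)+C'F_{00}^2 .
\]
As $n/(m/2+D)\to2/\alpha$, the family is admissible for $M\ge C'$.

\medskip
{\bf Step 2: The exceptional direction.} We use V.~Markov's coefficient inequality \cite{Riv}: a real polynomial $p$ of degree at most $D$ with $|p|\le1$ on $[-1,1]$ has $|p^{(i)}(0)|\le D^i$. By duality, the same holds for polynomials with values in a Euclidean space.

The left side of \eqref{eq:info} is $\|p(t)\|^2$ for the polynomial
\[
p(t)=\big((j!\,n^j)^{-1/2}(K_0^{1/2})^{\otimes j}\nabla^jH(\bar X+tE)\big)_{j=0}^D .
\]
By the binomial theorem,
\begin{equation}\label{eq:smooth}
\sum_j\frac{\<\nabla^jH(\bar X),K^{\otimes j}\nabla^jH(\bar X)\>}{j!\,n^j}
=\sum_i\frac{M^i}{i!\,n^i}\|p^{(i)}(0)\|^2
\le e^{4MD^2/(nh^2)}R_f(\theta)\le R_f(\theta)+o(1).
\end{equation}

\medskip
{\bf Step 3: Conclusion.} Let $\bT_k$ be as in Lemma \ref{lem:U}, and let $\hat G=\mathsf UG(X_1,\dots,X_N)$. Then $\bT_0=\hat G-\vt^{\otimes r}$. For $k\ge1$ we have $\nabla^kH=\nabla^kG$, so $\bT_k$ is computable without knowledge of $\vt$. The algorithm returns $\hat G$ and the slices of $\bT_1,\dots,\bT_D$ obtained by fixing the output index. There are at most $Dn^2\le n^3$ slices. By Wick's formula and \eqref{eq:U}, the cost is $n^{O(D)}$.

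Consider the random variable
\[
Z=\sum_{k=0}^D\frac{(N/n)^k}{k!\,(N)_k}\<\bT_k,w(\vt)^{\otimes k}\bT_k\>.
\]
Apply Lemma \ref{lem:U} with $S=(N/n)w(\vt)$, so that $S+\Gamma=(N/n)K\succeq0$. Since $N^j/(N)_j=1+o(1)$ uniformly in $j\le D$, \eqref{eq:smooth} gives $\EE Z\le R_f(\theta)+o(1)$.

Let $\bar Z\ge|Z|$ be the same sum with $w(\vt)$ replaced by $\|w(\vt)\|_{\rm op}\Id$. Because $K\succeq c\,\Id$, we have $\|w(\vt)\|_{\rm op}\Id+(n/N)\Gamma\preceq CK$. So Lemma \ref{lem:U} and \eqref{eq:smooth} give $\EE\bar Z\le C^D$. The variable $\bar Z$ is a sum of squares of Gaussian polynomials of degree at most $2D$. The hypercontractive bound $\|g\|_{L^4}^2\le3^{\deg g}\|g\|_{L^2}^2$ thus gives $\|\bar Z\|_{L^2}\le9^D\,\EE\bar Z$.

Hence $Z'=R_f(\theta)+\eps-Z$ has $\EE Z'\ge\eps/2$ and $\EE Z'^2\le C^D$. By Cauchy--Schwarz,
\[
\PP[Z'>0]\ge\frac{(\EE Z')^2}{\EE Z'^2}\ge C'^{-D}.
\]
On this event, either the term $k=0$ of $Z$ is at most $R_f(\theta)+\eps$, or some term with $k\ge1$ is negative. In the latter case the form is negative on one of the slices.
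\end{proof}

\section{Rounding}\label{app:round}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $\mathcal B=\{\mu\in\RR^n:\|\mu\|^2\le q\}$, and set
\[
\zeta=\frac1{144B^2k},\qquad\kappa=\frac\zeta{100}.
\]
We view elements of $\cV^{\otimes k}$ as tensors with $2k$ indices. For $I\subseteq[2k]$, we write $\bS[\delta;I]$ for the contraction of $\bS$ with a vector $\delta$ at every index in $I$.

\medskip
{\bf Step 1: A large contraction.} Fix $\mu\in\mathcal B$ and let $\delta=\vt-\mu$. Let $R$ be a Cholesky factor of $w(\mu)$, so that $R^*R=w(\mu)$. For $A\subseteq[k]$, let $\bT_A$ be obtained from $\bT$ by applying $R$ to each factor of $\cV^{\otimes k}$ outside $A$. These tensors can be computed from $\mu$. Since $w(\mu)\succeq B^{-1}\Id$, we have $\|\bT_A\|^2\le B^{|A|}\|\bT_\emptyset\|^2$. We claim that
\begin{equation}\label{eq:large}
\|\bT_A[\delta;I]\|>\zeta^{|I|}\|\bT_A\|\qquad\text{for some $A$ and some nonempty $I$.}
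\end{equation}

To see this, write $L_\vt=M_\mu L_\delta$, where
\[
M_\mu(F,a,b)=(F,\ F\mu+a,\ \mu^\top F\mu+2\<\mu,a\>+b)
\]
has norm at most $3$. So $w(\vt)=L_\delta^*J'L_\delta$ with $\|J'\|_{\rm op}\le9B$. Write $L_\delta=(C_0,C_1,C_2)$, where $C_i$ contracts $i$ indices with $\delta$. The $(0,0)$ block of $J'$ is $w(\mu)$. Hence
\[
w(\vt)=w(\mu)+\Delta,\qquad\Delta=\sum_{(i,j)\ne(0,0)}C_i^*J'_{ij}C_j .
\]
Each of these eight terms contains at least one contraction with $\delta$. Expanding the tensor power gives
\[
\<\bT,w(\vt)^{\otimes k}\bT\>=\sum_{A\subseteq[k]}\<\bT_A,\Delta^{\otimes A}\bT_A\>,
\]
where $\Delta^{\otimes A}$ acts on the factors in $A$. Suppose that \eqref{eq:large} fails. Expand $\Delta^{\otimes A}$ into $8^{|A|}$ terms and apply Cauchy--Schwarz to each. This gives
\[
|\<\bT_A,\Delta^{\otimes A}\bT_A\>|\le(72B\zeta)^{|A|}\|\bT_A\|^2\le(2k)^{-|A|}\|\bT_\emptyset\|^2 .
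\]
The sum over $A$ is then at least $(2-(1+\frac1{2k})^k)\|\bT_\emptyset\|^2\ge0$. This contradicts the hypothesis and proves \eqref{eq:large}.

\medskip
{\bf Step 2: Separating $\vt$ from one point.} Suppose we have independent observations $y_i=\delta+\kappa z_i$ for $i\le2k$. They are obtained by subtracting $\mu$ from observations of $\vt$. For each $A$, each $I=\{i_1<\dots<i_a\}$ and each $0\le j\le a$, let $\bS_j$ be the contraction of $\bT_A$ with $y_1,\dots,y_j$ at the indices $i_1,\dots,i_j$. For $j<a$, consider the fibers of $\bS_j$ along $i_{j+1}$, that is, the vectors obtained by fixing all its other indices. Restrict them to $\RR^n$ and normalize the nonzero ones. Let $\mathcal L$ consist of all these unit vectors, their negatives, and $0$. Then $|\mathcal L|\le n^{Ck}$.

Let $\mathcal E$ be the event that $\<v,\delta\>\le\kappa$ for all $v\in\mathcal L$. We show that $\PP[\mathcal E]\le1/2$. Take $A$ and $I$ as in \eqref{eq:large}, and let
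\[
\mathcal E_j=\big\{\|\bS_j[\delta;\{i_{j+1}\}]\|\le\kappa\|\bS_j\|\big\}.
\]
Summing over fibers shows that $\mathcal E\subseteq\mathcal E_j$. The event $\mathcal E_j$ is determined by $y_1,\dots,y_j$, and on it
\[
\EE\big[\|\bS_{j+1}\|^2\mid y_1,\dots,y_j\big]\le\|\bS_j[\delta;\{i_{j+1}\}]\|^2+\kappa^2\|\bS_j\|^2\le2\kappa^2\|\bS_j\|^2 .
\]
By induction, $\EE[\|\bS_a\|^2;\mathcal E]\le(2\kappa^2)^a\|\bT_A\|^2$.

For a bound in the other direction, let $p(y_1,\dots,y_a)$ be the component of $\bS_a$ in the direction of $\bT_A[\delta;I]$. It is multilinear, and $p(\delta,\dots,\delta)>\zeta^a\|\bT_A\|$. A Gaussian variable $X$ with mean $b\ne0$ and any variance has density at most $1/(2|b|)$ on $[-|b|/2,|b|/2]$. It follows that $\EE|X|^{-1/2}\le3|b|^{-1/2}$. Applying this to $y_a,\dots,y_1$ in turn gives
\[
\EE|p|^{-1/2}\le3^a(\zeta^a\|\bT_A\|)^{-1/2}.
\]
By H\"older's inequality,
\[
\PP[\mathcal E]\le\EE[p^2;\mathcal E]^{1/5}\,\big(\EE|p|^{-1/2}\big)^{4/5}\le(162\kappa^2/\zeta^2)^{a/5}\le\tfrac12 .
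\]

Take one more observation $y'=\delta+\kappa'z'$, with $\kappa'=\kappa/(4\sqrt{2Ck\log n})$, and let $v(\mu)\in\mathcal L$ maximize $\<v,y'\>$. Compare $v(\mu)$ with the maximizer of $\<v,\delta\>$, which is independent of $z'$. Since $0\in\mathcal L$, this gives
\begin{equation}\label{eq:oracle}
\EE\<v(\mu),\vt-\mu\>\ge\EE\max_{v\in\mathcal L}\<v,\delta\>-\kappa'\,\EE\max_{v\in\mathcal L}\<v,z'\>\ge\frac\kappa2-\frac\kappa4=\frac\kappa4 .
\end{equation}

\medskip
{\bf Step 3: Separating $\vt$ from the ball.} Let $\ell=\lceil64/\kappa^2\rceil$ and $\mu_1=0$. For $i=1,\dots,\ell$, compute $v_i=v(\mu_i)$ from fresh observations, and let $\mu_{i+1}$ be the projection of $\mu_i+v_i/\sqrt\ell$ onto $\mathcal B$. For any $\mu\in\mathcal B$,
\[
\|\mu_{i+1}-\mu\|^2\le\|\mu_i-\mu\|^2-\frac2{\sqrt\ell}\<v_i,\mu-\mu_i\>+\frac1\ell .
\]
Summing gives $\sum_i\<v_i,\mu-\mu_i\>\le\sqrt\ell$. Let $\bar v=\ell^{-1}\sum_iv_i$. Maximizing over $\mu\in\mathcal B$, we obtain
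\[
\<\bar v,\vt\>-\sqrt q\,\|\bar v\|\ge\frac1\ell\sum_{i=1}^\ell\<v_i,\vt-\mu_i\>-\frac1{\sqrt\ell}.
\]
By \eqref{eq:oracle}, the left side has mean at least $\kappa/8$. It is at most $2$, so it is positive with probability at least $\kappa/16$. The algorithm outputs $\bar v/\|\bar v\|$, or any unit vector if $\bar v=0$.

The inverse variances of all the observations used sum to $\ell(2k/\kappa^2+1/\kappa'^2)\le Ck^5\log n$. They can therefore be obtained by splitting $\vt+\tau z$.
\end{proof}

\section{Construction of the denoiser}\label{app:denoise}

A {\bf guesser} is a randomized map $\mathsf g$ from $\RR^n$ to its unit sphere. We call it {\bf $(q,s,p)$-valid at $\theta$} if
\[
\PP\big[\<\mathsf g(\sqrt s\,\theta+z),\vt\>\ge\sqrt q\big]\ge p .
\]

\begin{lemma}\label{lem:guess}
Fix $q\in[0,1]$, $s>\Psi(q)$ and $\gamma\in(0,1)$. For large $n$, each $f$ of degree $1\le D\le n^{1/6}$ yields a guesser of cost $n^{CD}$ that is $(q,s,n^{-CD})$-valid at every $\theta\in\Theta_n$ with $R_f(\theta)\le1-q^r-3\gamma$.
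\end{lemma}

\begin{proof}
Split the input into a part with ratio $s'\in(\Psi(q),s)$ and a remainder. Apply Lemma \ref{lem:sim} to the first part, with $\eps=\gamma$. The remainder suffices for Lemma \ref{lem:round}, because $(s-s')n\gg D^5\log n$.

With probability $1/2$, apply Lemma \ref{lem:round} to a uniformly chosen tensor from the list. In the second case of Lemma \ref{lem:sim}, this succeeds with probability at least $n^{-3}/(CD)$.

Otherwise use $\hat G$. In the first case of Lemma \ref{lem:sim},
\[
\|\hat G-\vt^{\otimes r}\|^2<\|\vt\|^{2r}-q^r-\gamma,\qquad\text{so}\qquad\<\hat G,\vt^{\otimes r}\>>(q^r+\gamma)^{1/2}\|\hat G\|.
\]
If $r=1$, output $\hat G/\|\hat G\|$. If $r=2$, consider $w'(u)[F]=(q^2+\gamma)\|F\|^2-(u^\top Fu)^2$. This family is $(q,2/\gamma)$-admissible, and $w'(\vt)[\hat G]<0$. So we apply Lemma \ref{lem:round} with $k=1$.
\end{proof}

\begin{lemma}\label{lem:boost}
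Fix $\gamma\in(0,1)$, $C_0>0$ and finitely many pairs $(q_i,s_i)\in[0,1]\times(0,\infty)$. There are $C,c>0$ such that the following holds for large $n$ and $\log n\le L\le cn$. Given guessers $\mathsf g_i$, there is a denoiser that uses $e^{CL}$ operations and calls to them, and has this guarantee. Let $\theta\in\Theta_n$ and $s\in[\gamma,1/\gamma]$. Let $q$ be the largest $q_i$ for which $s_i\le(1-\gamma)s$ and $\mathsf g_i$ is $(q_i,s_i,e^{-C_0L})$-valid at $\theta$, or $q=0$ if there is none. Then the error on the input $\sqrt s\,\theta+z$ is at most $1-q+\gamma$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
Split the input $y$ into $y'$ and $y''$, with shares $1-\gamma/2$ and $\gamma/2$. For each $i$ and each $\rho\in[0,1]\cap n^{-1}\mathbb Z$, run $\mathsf g_i$ on $\lceil e^{C_1L}\rceil$ inputs $\rho y'+\sqrt{1-\rho^2}\,\tilde z$, each with fresh noise $\tilde z$. Let $\mathcal L$ consist of the outputs and their negatives.

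We claim that, with probability $1-e^{-L}/2$, some $v\in\mathcal L$ has $\<v,\vt\>\ge\sqrt q$. This is clear if $q=0$. Otherwise take the index $i$ that defines $q$, and the largest grid point $\rho$ with $\rho^2(1-\gamma/2)s\le s_i$. Then $\rho^2\le1-\gamma/2$. Each input has identity covariance, and its mean is within $o(1)$ of $\sqrt{s_i}\,\theta$. By \eqref{eq:shift}, each run succeeds with probability $p\ge e^{-2C_0L}/2$.

Let $\psi\in[0,1]$ be the success probability of a run as a function of the noise in its input. The success probability given $y'$ is $\mathsf T_\rho\psi$, evaluated at the noise in $y'$, where $\mathsf T_\rho$ is the Gaussian noise operator. Borell's reverse hypercontractive inequality \cite{Bor} states that
\[
\|\mathsf T_\rho\psi\|_{L^b}\ge\|\psi\|_{L^a}\qquad\text{if }\psi\ge0,\ b<a<1\text{ and }\rho^2\le\frac{1-a}{1-b}.
\]
With $a=-b=\gamma/4$, this gives $\EE(\mathsf T_\rho\psi)^{-\gamma/4}\le1/\EE\psi^{\gamma/4}\le1/p$. By Markov's inequality, for large $C_1$ we have $\mathsf T_\rho\psi\ge e^{-C_1L/2}$ with probability $1-e^{-L}/4$. The runs are independent given $y'$, so the claim follows.

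Let $v\in\mathcal L$ maximize $\<v,y''\>$, and output
\[
\frac{\<v,y''\>}{\sqrt{\gamma\hat s/2}}\;v,\qquad\hat s=\max\{\|y\|^2/n-1,\ \gamma\}.
\]
The list is independent of the noise $z''$ in $y''$. So with probability $1-e^{-L}/2$, both $n^{-1/2}\max_{v\in\mathcal L}|\<v,z''\>|$ and $|\hat s-s|$ are at most $\iota=C\sqrt{L/n}+o(1)$. Then $\<v,\vt\>\ge\sqrt q-C\iota$, and the output is within $C\iota\sqrt n$ of $\<v,\theta\>v$. For small $c$, its error is at most $1-q+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:denoiser} and \ref{thm:spiked}(a)]
Assume $\eps<1$. Let $q_i$ range over the multiples of $\eps/4$ in $[0,1]$, and set $s_i=\Psi(q_i)+\gamma$ for a small constant $\gamma\le\eps^2/48$. Apply Lemma \ref{lem:boost} to the guessers of Lemma \ref{lem:guess}. Since $L\ge D\log n$, the total cost is $e^{CL}$.

Fix $\theta$ and $s$, and set $q_*=\min\{Q_f(\theta),\Psi^{-1}(s)\}$. If $q_*\le\eps/2$, the error bound $1+\gamma$ suffices. Otherwise choose $q_i\in[q_*-\eps/2,\,q_*-\eps/4]$. Then
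\[
1-R_f(\theta)=Q_f(\theta)^r\ge q_i^r+\eps^2/16\ge q_i^r+3\gamma,
\]
so the $i$th guesser is valid at $\theta$. Also $s\ge\Psi(q_*)$, and $\Psi'$ is bounded below on $[0,1]$. Thus $s_i\le(1-\gamma)s$ if $\gamma$ is small enough. The error is at most $1-q_i+\gamma\le1-q_*+\eps$.
\end{proof}

\section{Analysis of AMP}\label{app:AMP}

\subsection{Long AMP}

\begin{proof}[Proof of Proposition \ref{prop:SE}]
All $O_\PP$ and $o_\PP$ terms are uniform in $\theta$ and $\eta$. For vectors they refer to the Euclidean norm. Let $P_0=0$ and $\delta_t=(\Id-P_t)\theta$.

\medskip
{\bf Step 1: Conditional laws.} We show that, given everything computed before it,
\begin{equation}\label{eq:law}
g_t\sim\cN(a_t\delta_t,\Gamma_t),\qquad 0\preceq\Gamma_t\preceq\Id,\qquad\operatorname{rank}(\Id-\Gamma_t)\le t+1,
\end{equation}
where
\begin{equation}\label{eq:snr}
\sum_{j\le t}a_j^2=\Psi_0\big(\min\{\|P_t\vt\|^2,1\}\big)+o_\PP(1).
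\end{equation}

In the spiked model, the compression of $W$ to the orthogonal complement of the earlier queries is still a GOE block, independent of the past. So \eqref{eq:law} and \eqref{eq:snr} hold with $\Gamma_t=\Id-P_t$, $a_0=\sqrt{s_0}$ and $a_t=\lambda_0\<u_t,\vt\>$.

In the linear model, set
\[
\rho_t=\sigma_0^2+\frac{\|\delta_t\|^2}m,\qquad
\Gamma_t=\Id-P_t-\frac{\delta_t\delta_t^\top}{m\rho_t},\qquad
a_0=\frac{\|x\|}{\sqrt m\,\rho_0},\qquad
a_t=-\frac{\|h_t\|\<u_t,\theta\>}{m\rho_t}.
\]
Let $W^{(t)}$ have rows $\sqrt m\,v^\top W$, where $v$ runs over an orthonormal basis of $\{v_0,\dots,v_t\}^\perp$. We prove by induction that \eqref{eq:law} holds and that, given the history through $g_t$, the rows of $W^{(t)}$ are i.i.d.\ $\cN(0,\Gamma_t)$.

Given $x$, the rows of $\sqrt m\,W$ are independent $\cN(x_i\theta/(\sqrt m\rho_0),\Gamma_0)$ vectors. Rotating the row index so that $x$ lies along the first axis gives the case $t=0$. For the induction step, $W^{(t-1)}u_t$ is the coordinate vector of $h_t$. Its entries are i.i.d.\ centered Gaussian with variance $u_t^\top\Gamma_{t-1}u_t$. Direct calculation gives
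\[
u_t^\top\Gamma_{t-1}u_t=\frac{\rho_t}{\rho_{t-1}},\qquad
\frac{\Gamma_{t-1}u_t}{u_t^\top\Gamma_{t-1}u_t}=u_t-\frac{\<u_t,\theta\>}{m\rho_t}\delta_t,\qquad
\Gamma_{t-1}-\frac{\Gamma_{t-1}u_tu_t^\top\Gamma_{t-1}}{u_t^\top\Gamma_{t-1}u_t}=\Gamma_t .
\]
Conditioning on $h_t$ and rotating the row index again completes the induction. Finally, $\|x\|^2=m\rho_0+O_\PP(\sqrt n)$ and $\|h_t\|^2=m\rho_t/\rho_{t-1}+O_\PP(\sqrt n)$. Hence $a_0^2=1/\rho_0+o_\PP(1)$ and $a_t^2=1/\rho_t-1/\rho_{t-1}+o_\PP(1)$. The sum telescopes to \eqref{eq:snr}.

\medskip
{\bf Step 2: The input of the denoiser.} On an enlarged probability space, add to each $g_t$ a conditionally independent $\cN(0,\Id-\Gamma_t)$ vector. This vector has norm $O_\PP(1)$, and the algorithm does not see it. By \eqref{eq:law}, there are independent standard Gaussian vectors $z_0,\dots,z_T$ with
\[
\tilde g_0=\sqrt{1-\gamma}\,a_0\theta+z_0+O_\PP(1),\qquad
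g_t+a_tP_t\theta=a_t\theta+z_t+O_\PP(1)\quad(t\ge1).
\]

The component of $g^{(t)}$ orthogonal to $\theta$ is standard Gaussian. It is independent of $u_t$, which depends on $g_0$ only through $\tilde g_0,g^{(1)},\dots,g^{(t-1)}$. The component of $g^{(t)}$ along $\theta$ is $\sqrt{\gamma/T}\,a_0\theta+O_\PP(1)$. Since $\hat a_0=a_0+O_\PP(n^{-1/2})$, we get $\xi_t=\<u_t,\theta\>+O_\PP(1)$. This implies $\beta_t=a_t+O_\PP(n^{-1/2})$ for $t\ge1$. In the linear model we use here that $m\rho_t=m\rho_0-\sum_{j\le t}\<u_j,\theta\>^2\ge m\sigma_0^2$.

Therefore $\tilde g_t=\beta_t\theta+z_t+O_\PP(1)$ for all $t\ge0$. With $c_t=(\sum_{j\le t}\beta_j^2)^{1/2}$,
\begin{equation}\label{eq:input}
y_t=c_t\theta+\sum_{j\le t}\frac{\beta_j}{c_t}z_j+O_\PP(1),\qquad
c_t^2=\sum_{j\le t}a_j^2-\gamma a_0^2+o_\PP(1).
\end{equation}

\medskip
{\bf Step 3: A union bound.} The coefficients in \eqref{eq:input} depend on the noise, so we discretize them. Take an $n^{-1/2}$-net of the pairs $(c,\omega)$, where $\omega\in\RR^{t+1}$ is a unit vector, $c>0$, and $(1-\gamma)c^2\in[\Psi_0(0)/4,2\Psi_0(1)]$. It has at most $n^{T+2}$ points. With probability $1-o(1)$, the vector $y_t$ is within $\sqrt{\log n}$ of $c\theta+\sum_j\omega_jz_j$ for a net point with $|c-c_t|\le n^{-1/2}$.

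Let $\varphi_c(y)$ be the probability, over $z'$ and the internal randomness of $\eta$, that $\eta(\sqrt{1-\gamma}\,y+\sqrt\gamma\,z')$ has error above $\mathsf e((1-\gamma)c^2)$. By hypothesis, $\EE\varphi_c(c\theta+\sum_j\omega_jz_j)\le n^{-A}$. By \eqref{eq:shift},
\begin{equation}\label{eq:stable}
\varphi_c(y+a)\le e^{\|a\|^2/(2\gamma)}\varphi_c(y)^{1/2}\qquad\text{for all }y,a\in\RR^n.
\end{equation}
Sum over the net. Outside an event of probability $n^{T+2+1/(2\gamma)-A/2}+o(1)=o(1)$, the error of $\theta_{t+1}$ is at most $\mathsf e((1-\gamma)c^2)$ for the net point above.

Suppose that $t=0$, or that $\theta_t$ has error at most $e_t$. Since $\theta_t$ lies in the range of $P_t$, we have $\|P_t\vt\|^2\ge(1-e_t)_+-o(1)$. By \eqref{eq:snr}, \eqref{eq:input} and $(1-\gamma)^2>1-3\gamma$, with probability $1-o(1)$,
\[
(1-\gamma)c^2\ge(1-3\gamma)\Psi_0((1-e_t)_+).
\]
As $\mathsf e$ is nonincreasing, the proposition follows by induction.
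\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:complete}(a) and \ref{thm:spiked}(b)]
The functions $\Psi_0>\Psi$ are continuous on $[0,1]$. So there are $\gamma\in(0,1/4]$ and $\Delta>0$ with
\[
(1-3\gamma)\Psi_0(q)\ge\Psi(\min\{q+2\Delta,1\})\qquad\text{for all }q\in[0,1].
\]
Let $T=\lceil1/\Delta\rceil$. Take $\eps'\le\min\{\Delta,\eps\}/4$ so small that $[\eps',1/\eps']$ contains the range of $s$ in Proposition \ref{prop:SE}. Use the denoiser of Theorem \ref{thm:denoiser} or \ref{thm:spiked}(a), with accuracy $\eps'$ and $L=AD\log n$. Writing $Q=Q_f(\theta)$, Proposition \ref{prop:SE} applies with
\begin{equation}\label{eq:curve}
\mathsf e(s)=1-\min\{Q,\Psi^{-1}(s)\}+2\eps' .
\end{equation}
The recursion \eqref{eq:rec} then gives
\[
1-e_{t+1}\ge\min\{Q,\ (1-e_t)_++2\Delta\}-2\eps' .
\]
By induction, $1-e_t\ge\min\{Q-2\eps',t\Delta\}$. Hence $e_T\le1-Q+\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
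For (a), choose $\tau$ with $M(\tau)>\alpha\tau^2$. Project the output of $\eta_f$ onto the ball of radius $2\sqrt n$, so that \eqref{eq:denoiser} also bounds its expected error. This gives
\[
M(\tau)\le\max\Big\{\limsup_n\sup_{\theta\in\mathcal S_n}R_f(\theta),\ \alpha\tau^2\Big\}.
\]
So (a) holds with $c=M(\tau)$.

For (b), fix a small $\gamma$ and a geometric grid $(s_i)$ of ratio $1-\gamma$ that covers $[\gamma/4,1/\gamma]$. For large $n$, some denoiser has risk at most $\alpha_*/s_i+\gamma$ on $\mathcal S_n$ at ratio $s_i$. By Markov's inequality, its error is at most $\alpha_*/s_i+2\gamma$ with probability bounded below. Its normalized output is then a valid guesser for $q_i=1-\alpha_*/s_i-3\gamma$, whenever this number is positive. Lemma \ref{lem:boost} with $L=A\log n$ yields a denoiser that satisfies the hypothesis of Proposition \ref{prop:SE}, with $\sigma_0=\sigma$ and $\mathsf e(s)=\alpha_*/((1-\gamma)^2s)+4\gamma$. Thus
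\[
e_{t+1}\le(1+O(\gamma))\,\alpha_*(\sigma^2+e_t/\alpha)+4\gamma .
\]
Take $\gamma$ small and then $T$ large.
\end{proof}

\subsection{Lipschitz denoisers}

\begin{proof}[Proof of Theorem \ref{thm:complete}(b)]
Keep $\gamma$ and $T$ from part (a), and let $\eps'$ be small. Let $\eta_0$ be the denoiser of Theorem \ref{thm:denoiser} with accuracy $\eps'$ and $L=cn$, projected onto the ball of radius $2\sqrt n$. Define
\[
\eta_1(y)=\EE\,\eta_0(\sqrt{1-\gamma}\,y+\sqrt\gamma\,z'),
\]
averaging also over the internal randomness. Fix $\theta$ and $s$ with $(1-\gamma)s\in[\eps',1/\eps']$. Let $\bar e=\mathsf e((1-\gamma)s)-\eps'$, with $\mathsf e$ as in \eqref{eq:curve}.

By Markov's inequality, $\sqrt s\,\theta+z$ lies with probability $1-o(1)$ in the set $\mathcal G$ of points at which the conditional probability of an error above $\bar e$ is at most $e^{-cn/2}$. Let $c_1=\gamma c/4$. By \eqref{eq:stable} and Jensen's inequality, $\eta_1(y')$ has error at most $\bar e+o(1)$ whenever $y\in\mathcal G$ and $\|y'-y\|^2\le c_1n$. Its error is always at most $16$. Hence
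\begin{equation}\label{eq:robust}
\|\eta_1(y')-\theta\|^2\le n(\bar e+o(1))+\frac{16}{c_1}\|y'-y\|^2\qquad\text{for all }y\in\mathcal G,\ y'\in\RR^n .
\end{equation}

Let $\mathcal C$ be the closed convex hull of $\{(\eta_1(y'),y',\|y'\|^2):y'\in\RR^n\}$. On $\mathcal C$, the affine function $d_y(a,b)=b-2\<a,y\>+\|y\|^2$ is at least $\|a-y\|^2$. For a large constant $\Lambda$, let $(u_y,a_y,b_y)$ minimize $\|u\|^2+\Lambda d_y(a,b)$ over $(u,a,b)\in\mathcal C$. This construction does not involve $\theta$ or $s$. Comparison with the point $y'=y$ shows that $d_y(a_y,b_y)\le4n/\Lambda$. The inequality \eqref{eq:robust} extends to $\mathcal C$ by convexity, with $d_y$ in place of $\|y'-y\|^2$. So for $y\in\mathcal G$, the error of $u_y$ is at most $\bar e+64/(c_1\Lambda)+o(1)$.

Adding the first-order optimality conditions at two points $y,\tilde y$ gives
\[
\|u_y-u_{\tilde y}\|^2\le\Lambda\<a_y-a_{\tilde y},y-\tilde y\>\le\Lambda\|y-\tilde y\|^2+4\sqrt{\Lambda n}\,\|y-\tilde y\|.
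\]
On a maximal $\kappa\sqrt n$-separated set, the map $y\mapsto u_y$ therefore has Lipschitz constant $L_0=(\Lambda+4\sqrt\Lambda/\kappa)^{1/2}$. By Kirszbraun's theorem it has an $L_0$-Lipschitz extension $\eta_2$, which we may take with values in the ball of radius $2\sqrt n$. Then $\|\eta_2(y)-u_y\|\le2L_0\kappa\sqrt n$ for all $y$, and $L_0\kappa\to0$ as $\kappa\to0$.

Let $\hat\tau(y)^2$ be the point of $I=[\sigma_0^2,\sigma_0^2+17/\alpha]$ nearest to $\|y\|^2/n-1$. The map $y\mapsto y/\hat\tau(y)$ is Lipschitz uniformly in $n$. Define $\eta_3(y)=\eta_2(y/\hat\tau(y))$ and $\eta(y)=\EE\eta_3(y+\kappa'z)$. Choose $\Lambda$ large, then $\kappa$ small, then $\kappa'$ small. The denoiser $\eta$ is uniformly Lipschitz, and for large $n$,
\begin{equation}\label{eq:lip}
\frac1n\EE\|\eta(\theta+\tau z)-\theta\|^2\le\mathsf e\big((1-\gamma)/\tau^2\big)\qquad\text{for all }\theta\in\Theta_n,\ \tau^2\in I.
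\end{equation}
Moreover, $m^{-1}\dv\eta(y)=(m\kappa')^{-1}\EE\<z,\eta_3(y+\kappa'z)\>$ is $O(n^{-1/2})$-Lipschitz.

For a denoiser with these two Lipschitz properties and any sequence $\theta\in\Theta_n$, \cite[Theorem 14 and Corollary 2]{BMN} shows that the iterates of \eqref{eq:AMP} satisfy
\[
\frac1n\|\theta_{t+1}-\theta\|^2-\frac1n\EE\|\eta(\theta+\tau_tz)-\theta\|^2\to0\quad\text{in probability},
\]
where $\tau_t$ is given by \eqref{eq:SE} at noise level $\sigma_0$. That theorem also assumes that certain normalized Gaussian expectations converge. They are equicontinuous functions of the covariance, so every subsequence has a further subsequence along which they do, and this suffices.

Finally, $\tau_t^2\in I$ for all $t$, and the sequence \eqref{eq:rec} satisfies $e_t\le1+2\eps'$. If $\eps'$ is small compared with $\gamma$, then \eqref{eq:lip} and induction show that $n^{-1}\EE\|\eta(\theta+\tau_tz)-\theta\|^2\le e_{t+1}$ for large $n$. We saw in part (a) that $e_T\le1-Q_f(\theta)+\eps/2$. The sequence $\theta$ was arbitrary, so \eqref{eq:complete} follows.
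\end{proof}

\end{document}
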